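# Good Asymptotic Behavior Of Convex Programs Along Infeasible Kuhn-Tucker Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider closed convex programs with a cone constraint $G(x)\le b$ in Banach spaces, under the Attouch-Brézis qualification. El Maghri and Radi proved, in reflexive spaces, that good asymptotic behavior is unaffected when the complementarity condition of the Kuhn-Tucker system holds only in the limit. We prove that feasibility can be relaxed as well, without reflexivity, boundedness or rate assumptions, for every qualified $b$ outside a meagre set. This is sharp: every meagre $F_\sigma$ subset of the line is the exceptional set of a program with three variables and one linear inequality. At every qualified $b$ where the program is well behaved, we bound the limiting optimality gap by a weighted infeasibility, with the best constant. Applications to semialgebraic programs and to penalty methods are given.

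*Mathematics Subject Classifications: 90C25, 90C31, 90C46, 90C48.*

## 1 Introduction

An unbounded sequence along which the subgradients of a convex function tend to zero need not be minimizing. Auslender and Crouzeix [3] singled out the functions for which this never happens, called asymptotically well behaved. They are characterized by error bounds for the sublevel sets above the infimum [2, 3], and the theory was developed further in [14, 15]. El Maghri and Radi [10] studied the constrained case. In a reflexive space and under a qualification of Attouch-Brézis type, they showed that the same class is obtained whether complementarity is imposed exactly or asymptotically. Their sequences must be feasible. This excludes exterior methods, and their barrier method needs an ordering cone with nonempty interior.

Infeasible sequences have been studied under other hypotheses. Chou, Ng and Pang [7] treat them in finite dimension by means of error bounds and uniform continuity assumptions. The sequential optimality conditions of [1, 6, 18] allow infeasibility, but concern sequences that converge to a point. Bao and Nam [4] obtain a multiplier rule and an attainment criterion at infinity for convex programs in $\mathbb R^n$. Conditions for the stability of error bounds under perturbation are given in [8, 13], and generic well-posedness in spaces of convex programs is studied in [12].

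Here we ask whether good asymptotic behavior on the feasible set is enough by itself when all three Kuhn-Tucker conditions are approximated. We keep the qualification of [10], drop reflexivity, and regard the right-hand side $b$ as a parameter. The answer can be negative at a particular $b$ (Example 1). Our main result is that, for any fixed objective and constraint mapping, it is positive outside a meagre set of $b$ (Theorem 2). At every qualified $b$ it is positive for sequences whose weighted infeasibility tends to zero (Theorem 3); the feasible case of this statement is the main theorem of [10]. Both results are sharp (Section 4). We then apply them to penalty methods, including a shifted barrier that is defined for cones with empty interior. Removing reflexivity is a routine use of Ekeland's principle. What is new, to our knowledge, is the treatment of infeasibility.

## 2 Definitions and Preliminaries

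Throughout, $X$ and $Y$ are real Banach spaces and $Y_+\subset Y$ is a closed convex cone, possibly with empty interior. We write $y\le y'$ for $y'-y\in Y_+$, and $Y_+^*$ for the positive polar cone. The set of proper convex l.s.c. functions on $X$ is $\Gamma_0(X)$, and $t^+=\max\{t,0\}$. Finitely many initial terms of a sequence are always disregarded.

We fix $f\in\Gamma_0(X)$ and a mapping $G:X\to Y\cup\{+\infty\}$ whose epigraph $\{(x,y)\in X\times Y:G(x)\le y\}$ is closed and convex. As noted in [10], closedness follows from the sequential lower semicontinuity assumed there. We suppose that $D=\operatorname{dom}f\cap\operatorname{dom}G\neq\emptyset$ and use the following notation:

- $S(y)=\{x:G(x)\le y\}$ and $S_\lambda(y)=\{x\in S(y):f(x)\le\lambda\}$;
- $f_y$ equals $f$ on $S(y)$ and $+\infty$ elsewhere, and $v(y)=\inf_X f_y$;
- $\mathcal L(x,\mu)=f(x)+\langle\mu,G(x)\rangle$ on $D$ and $+\infty$ elsewhere, and $\partial\mathcal L$ is its subdifferential in $x$;
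- $C=G(D)+Y_+$, and $A$ is the closed affine hull of $C$.

The function $(x,y)\mapsto f_y(x)$ is convex and l.s.c., and $f_y$ is proper exactly when $y\in C$. Let $\Omega$ be the set of *qualified* right-hand sides, that is, of those $b\in Y$ for which

$$(AB)\qquad \mathbb R_+(C-b)\ \text{ is a closed vector subspace of } Y.$$

We assume $\Omega\ne\emptyset$. Topological terms applied to right-hand sides refer to $A$.

DEFINITION 1 ([10]). We write $f\in\mathcal F_{S(b)}$, and say that $f$ is well behaved on $S(b)$, if $d(0,\partial f_b(x^n))\to0$ implies $f(x^n)\to v(b)$.

The first two lemmas are standard. We include proofs to cover the present hypotheses.

LEMMA 1. Let $b\in\Omega$.

1. There are $r>0$ and $M>0$ such that
$$\forall y\in A \text{ with } \|y-b\|\le r,\quad \exists a\in S(y):\ \|a\|\le M,\ f(a)\le M. \tag{1}$$
In particular, $\Omega$ is the interior of $C$ in $A$.
2. On $\Omega$, the function $v$ is either identically $-\infty$, or finite and continuous.
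3. If $c\in\partial f_b(x)$, there is $\mu\in Y_+^*$ with $c\in\partial\mathcal L(x,\mu)$ and $\langle\mu,G(x)-b\rangle=0$.

PROOF. 1. Put $Y_0=\mathbb R_+(C-b)$. By convexity and $(AB)$, we have $b\in C$ and $A=b+Y_0$, and $0$ is in the algebraic interior of $C-b$ in the Banach space $Y_0$. The Robinson-Ursescu theorem [17, 19] states that, if a multifunction $\Phi$ between Banach spaces has a closed convex graph and $y_0\in\Phi(z_0)$ is in the algebraic interior of its range, then $\Phi$ maps neighborhoods of $z_0$ onto neighborhoods of $y_0$. Applied to $\Phi(x,\alpha)=\{y-b:f_y(x)\le\alpha\}\subset Y_0$ with $y_0=0$, it gives (1). Conversely, interior points of $C$ in $A$ clearly satisfy $(AB)$.

2. The function $v$ is convex and, by (1), locally bounded above on the open convex set $\Omega$.

3. The convex function $\varphi(y)=\inf_z\{f_y(z)-\langle c,z\rangle\}$ equals $f(x)-\langle c,x\rangle$ at $b$ and is bounded above near $b$ in $A$. It therefore has a subgradient at $b$, which we extend to an element $-\mu$ of $Y^*$. Thus
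$$f(z)-\langle c,z\rangle+\langle\mu,G(z)+s-b\rangle\ge f(x)-\langle c,x\rangle\qquad(z\in D,\ s\in Y_+).$$
Since $Y_+$ is a cone, $\mu\in Y_+^*$. Taking $z=x$, $s=0$ and using $G(x)\le b$, we get $\langle\mu,G(x)-b\rangle=0$. The inequality with $s=0$ now says that $c\in\partial\mathcal L(x,\mu)$. ∎

LEMMA 2. Let $h\in\Gamma_0(X)$ and $\varepsilon,\delta>0$. Suppose that $h>\lambda$ on the closed ball $B(x,\delta)$ and that $h(x)-\lambda<\varepsilon\delta$. Then there are $z\in B(x,\delta)$ and $c\in\partial h(z)$ with $h(z)\le h(x)$ and $\|c\|\le\varepsilon$.

PROOF. Ekeland's principle [9] gives a point $z$ of the ball that minimizes $h+\varepsilon\|\cdot-z\|$ over the ball and satisfies $h(z)+\varepsilon\|z-x\|\le h(x)$. Hence $\|z-x\|<\delta$, and by convexity the minimum is global. The sum rule gives $c$. ∎

For $y\in C$ and real $\lambda>v(y)$, put
$$\kappa_\lambda(y)=\sup\Big\{\frac{d(x,S_\lambda(y))}{f(x)-\lambda}:\ \lambda<f_y(x)<+\infty\Big\},$$
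with $\sup\emptyset=0$. This is the reciprocal of the parameter $l_\lambda(f_y)$ of [2, 3, 10]. Moving along the segments from $x$ to points of $S_\lambda(y)$ shows that
$$\frac{d(x,S_{\lambda'}(y))}{f(x)-\lambda'}\le\frac{d(x,S_\lambda(y))}{f(x)-\lambda}\qquad\text{if } v(y)<\lambda<\lambda'<f_y(x)<+\infty. \tag{2}$$
So $\kappa_\lambda(y)$ is nonincreasing in $\lambda$. We next examine its dependence on $y$ in the set $\Omega_\lambda=\{y\in\Omega:v(y)<\lambda\}$, which is open by Lemma 1.

LEMMA 3. For each $x\in X$, the function $y\mapsto d(x,S_\lambda(y))$ is continuous on $\Omega_\lambda$. The function $\kappa_\lambda$ is l.s.c. on $\Omega_\lambda$.

PROOF. The multifunction $S_\lambda$ has a convex graph, so the first function is convex, and it is finite on $\Omega_\lambda$. Let $b\in\Omega_\lambda$ and take $r,M$ as in (1). Choose $z\in S(b)$ with $f(z)<\lambda$, and $t\in(0,1)$ with $(1-t)f(z)+tM\le\lambda$. If $y\in A$ and $\|y-b\|\le tr$, then $S_\lambda(y)$ contains a point $(1-t)z+ta$ with $\|a\|\le M$. The function is thus bounded above near $b$, hence continuous at $b$.

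Now let $y^k\to b$ in $\Omega_\lambda$ with $\kappa_\lambda(y^k)\le K<+\infty$, and let $\lambda<\rho=f_b(x)<+\infty$. Then
$$d(x,S_\lambda(y^k))\le d(x,S_\rho(y^k))+K(\rho-\lambda).$$
By the continuity just proved, at the levels $\lambda$ and $\rho$, we obtain $d(x,S_\lambda(b))\le K(\rho-\lambda)$. Hence $\kappa_\lambda(b)\le K$. ∎

## 3 The Fully Approximated Kuhn-Tucker System

DEFINITION 2. A sequence $(x^n)\subset D$ is an $(AKT)$ sequence at $b$ if there are $\mu^n\in Y_+^*$, $y^n\ge G(x^n)$ and $c^n\in\partial\mathcal L(x^n,\mu^n)$ such that

$$(AKT)\quad\begin{cases}\|c^n\|\to0&\text{(asymptotic stationarity)}\\ \varepsilon_n:=\langle\mu^n,y^n-G(x^n)\rangle\to0&\text{(asymptotic complementarity)}\\ y^n\to b&\text{(asymptotic feasibility).}\end{cases}$$

It is called minimizing if $f(x^n)\to v(b)$.

In terms of the slack $s^n=y^n-G(x^n)\in Y_+$, these are the usual residuals $c^n$, $\langle\mu^n,s^n\rangle$ and $G(x^n)+s^n-b$ of primal-dual methods. When $Y_+=\mathbb R^m_+$, the last two conditions hold if $\limsup G_i(x^n)\le b_i$ and $\mu_i^n(G_i(x^n)-b_i)\to0$ for each $i$: take $y_i^n=\max\{b_i,G_i(x^n)\}$. Neither $(x^n)$ nor $(\mu^n)$ is assumed bounded.

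The $(\widetilde{KT})$ sequences of [10] are those with $y^n=b$ for all $n$. The $(KT)$ sequences are those with $y^n=b$ and $\varepsilon_n=0$. The result to be improved reads as follows.

THEOREM 1 ([10, Theorem 2]). Let $X$ be reflexive, $G$ sequentially $Y_+$-l.s.c. and $b\in\Omega$. All $(KT)$ sequences at $b$ are minimizing if and only if all $(\widetilde{KT})$ sequences at $b$ are minimizing.

One cannot simply replace $(\widetilde{KT})$ by $(AKT)$ in this statement.

EXAMPLE 1. Let $X=\mathbb R^2$, $Y=\mathbb R$, $Y_+=\mathbb R_+$ and $b=1$. For $w\ge1$ put
$$f(u,w)=\frac{\big((u-\sqrt w)^+\big)^2}{\sqrt w},\qquad G(u,w)=\frac{u^2}{w},$$
and let both be $+\infty$ for $w<1$. The function $f$ is convex because $(a,s)\mapsto(a^+)^2/s$ is convex for $s>0$, nondecreasing in $a$ and nonincreasing in $s$. Slater's condition holds, and $f=0$ on $S(1)$, so $f\in\mathcal F_{S(1)}$. At $x^n=(n^2+n,n^4)$ we have
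$$f(x^n)=1,\qquad \nabla f(x^n)=\Big(\frac2n,\,-\frac1{n^3}-\frac1{2n^4}\Big),\qquad G(x^n)=\Big(1+\frac1n\Big)^2 .$$
With $\mu^n=0$ and $y^n=G(x^n)$, this is an $(AKT)$ sequence that is not minimizing.

By the subgradient inequality for $\mathcal L$, every $(AKT)$ sequence at $b$ satisfies
$$\begin{cases}x^n\in\operatorname{dom}f_{y^n},\quad y^n\to b,\quad\|c^n\|\to0,\quad0\le\varepsilon_n\to0,\\ f(x^n)\le f(z)+\langle c^n,x^n-z\rangle+\varepsilon_n\quad\text{for all } z\in S(y^n).\end{cases}\tag{3}$$
Let $b\in\Omega$. Since $f(x^n)\ge v(y^n)$, Lemma 1 shows that (3) implies
$$\liminf f(x^n)\ge v(b). \tag{4}$$
By (3) and Lemma 1, the $(KT)$ sequences are exactly the stationary sequences of $f_b$.

Let $\beta(b)$ be the least element of $[v(b),+\infty]$ that majorizes $\limsup f(x^n)$ for all $(KT)$ sequences at $b$. Define $\hat\beta(b)$ in the same way with $(AKT)$ sequences. Then $v\le\beta\le\hat\beta$. By (4), $f\in\mathcal F_{S(b)}$ if and only if $\beta(b)=v(b)$, and all $(AKT)$ sequences at $b$ are minimizing if and only if $\hat\beta(b)=v(b)$.

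The first formula below is a form of the characterization in [2, 3]. The second shows that relaxing feasibility amounts to asking for locally uniform error bounds.

PROPOSITION 1. For $b\in\Omega$, with $\inf\emptyset=+\infty$,
$$\beta(b)=\inf\{\lambda>v(b):\kappa_\lambda(b)<+\infty\},\qquad \hat\beta(b)=\inf\{\lambda>v(b):\kappa_\lambda\text{ is bounded near }b\}.$$
Moreover, $\limsup f(x^n)\le\hat\beta(b)$ for every sequence satisfying (3).

PROOF. Assume (3), and suppose that $\lambda>v(b)$ and $\kappa_\lambda(y^n)\le K<+\infty$ for large $n$. Put $e_n=(f(x^n)-\lambda)^+$. Taking the infimum over $z\in S_\lambda(y^n)$ in (3) gives
$$e_n\le\|c^n\|\,d(x^n,S_\lambda(y^n))+\varepsilon_n\le K\|c^n\|e_n+\varepsilon_n .$$
Hence $e_n\to0$. This proves "$\le$" in both formulas, the first being the case $y^n=b$. It also reduces the last assertion to the second formula.

Conversely, let $\lambda>v(b)$ and suppose that $\kappa_\lambda$ is bounded on no neighborhood of $b$. Choose $y^n\to b$ in $\Omega_\lambda$ with $\kappa_\lambda(y^n)>n$. There are $z^n\in\operatorname{dom}f_{y^n}$ and $\delta_n$ such that
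$$d(z^n,S_\lambda(y^n))>\delta_n>n\,(f(z^n)-\lambda)>0 .$$
Lemma 2 yields $x^n$ and $c^n\in\partial f_{y^n}(x^n)$ with $f(x^n)>\lambda$ and $\|c^n\|\le1/n$. By Lemma 1 at $y^n$, this is an $(AKT)$ sequence with $\varepsilon_n=0$. So $\hat\beta(b)\ge\lambda$. If $\kappa_\lambda(b)=+\infty$, we can take $y^n=b$ and obtain $\beta(b)\ge\lambda$. These conclusions apply to every $\lambda$ strictly between $v(b)$ and the respective infimum, which proves "$\ge$". ∎

We call $E=\{b\in\Omega:\beta(b)<\hat\beta(b)\}$ the *exceptional set* of the program. Our main result follows by combining Proposition 1 and Lemma 3 with the classical category argument for semicontinuous functions (see [11]).

THEOREM 2. The set $E$ is meagre in $\Omega$, so $\Omega\setminus E$ contains a dense $G_\delta$ subset of $\Omega$. For every $b\in\Omega\setminus E$, the following are equivalent:

1. $f\in\mathcal F_{S(b)}$;
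2. every $(KT)$ sequence at $b$ is minimizing;
3. every $(AKT)$ sequence at $b$ is minimizing.

PROOF. For $\lambda\in\mathbb Q$ and $k\in\mathbb N$, let $P_{\lambda,k}=\{y\in\Omega_\lambda:\kappa_\lambda(y)\le k\}$. By Lemma 3, this set is closed in the open set $\Omega_\lambda$. Therefore $P_{\lambda,k}\setminus\operatorname{int}P_{\lambda,k}$ is nowhere dense in $\Omega$.

Let $b\in E$ and choose a rational $\lambda$ with $\beta(b)<\lambda<\hat\beta(b)$. By Proposition 1 and (2), $\kappa_\lambda(b)\le k$ for some $k$, while $\kappa_\lambda$ is bounded on no neighborhood of $b$. Hence
$$E\subset\bigcup_{\lambda\in\mathbb Q,\ k\in\mathbb N}\big(P_{\lambda,k}\setminus\operatorname{int}P_{\lambda,k}\big).$$
Thus $E$ is meagre. Since $\Omega$ is open in the complete space $A$, Baire's theorem applies. Finally, assertions 1 and 2 both mean $\beta(b)=v(b)$, and assertion 3 means $\hat\beta(b)=v(b)$. ∎

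COROLLARY 1. Let $X,Y$ be Euclidean spaces and let $f$, $G$, $Y_+$ be semialgebraic. Then $E$ is semialgebraic and has dimension less than $\dim A$; in particular, it is finite if $Y=\mathbb R$. If $b\in\Omega\setminus E$, $f\in\mathcal F_{S(b)}$ and $v(b)$ is finite, there are $K,q,R_0>0$ such that
$$|f(x)-v(b)|\le KR^{\,q},\qquad R=\|c\|+\langle\mu,y-G(x)\rangle+\|y-b\|,$$
whenever $x\in D$, $y\ge G(x)$, $\mu\in Y_+^*$, $c\in\partial\mathcal L(x,\mu)$ and $R\le R_0$.

PROOF. We use basic facts of semialgebraic geometry [5]. By Proposition 1 and the Tarski-Seidenberg theorem, $E$ is semialgebraic. By Theorem 2 it has empty interior in $A$, hence smaller dimension.

Let $\omega(t)$ be the supremum of $|f(x)-v(b)|$ over the above quadruples with $R\le t$. Then $\omega(t)\to0$ as $t\downarrow0$, since otherwise there would be a nonminimizing $(AKT)$ sequence. The function $\omega$ is semialgebraic, and a semialgebraic function that tends to $0$ at $0^+$ is $O(t^q)$ for some $q>0$. ∎

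The next result holds at all qualified right-hand sides, including the exceptional ones. Its proof uses twice the device of restoring feasibility by a convex combination, which goes back to Robinson [17].

THEOREM 3. Let $b\in\Omega$ and let $r$ be as in (1). For every $(AKT)$ sequence at $b$, and more generally every sequence satisfying (3), such that
$$\gamma:=\limsup\ \|y^n-b\|\,\langle c^n,x^n\rangle^+<+\infty,$$
we have
$$v(b)\le\liminf f(x^n)\le\limsup f(x^n)\le\beta(b)+\frac{2\gamma}{r}. \tag{5}$$
Consequently, $f\in\mathcal F_{S(b)}$ if and only if every $(AKT)$ sequence at $b$ with $\gamma=0$ is minimizing.

PROOF. In view of (4), only the last inequality of (5) needs proof, and we may assume $\beta(b)<+\infty$. Fix a real $\lambda>\beta(b)$. Then $K=\kappa_\lambda(b)$ is finite by Proposition 1 and (2). Take $M\ge\lambda$ in (1). Put $e_n=(f(x^n)-\lambda)^+$ and $\alpha_n=\|y^n-b\|/r$, so that $\alpha_n<1$ for large $n$.

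Write $y^n=b+\alpha_nu^n$, with $u^n=0$ if $\alpha_n=0$. Then $b\pm u^n\in A$ and $\|u^n\|\le r$. By (1) there are $a^n_\pm\in S(b\pm u^n)$ with $\|a^n_\pm\|\le M$ and $f(a^n_\pm)\le M$. By convexity,
$$z^n=\frac{x^n+\alpha_na^n_-}{1+\alpha_n}\in S(b),\qquad (f(z^n)-\lambda)^+\le e_n+M-\lambda .$$
Choose $p^n\in S_\lambda(b)$ with $\|z^n-p^n\|\le K(e_n+M-\lambda)+1$. Again by convexity,
$$q^n=(1-\alpha_n)p^n+\alpha_na_+^n\in S(y^n),\qquad f(q^n)\le\lambda+\alpha_n(M-\lambda).$$
We have $x^n-q^n=\frac{2\alpha_n}{1+\alpha_n}x^n+\xi^n$, where
$$\xi^n=(1-\alpha_n)(z^n-p^n)-\frac{\alpha_n(1-\alpha_n)}{1+\alpha_n}a^n_--\alpha_na^n_+ .$$
Thus $\|\xi^n\|\le Ke_n+K'$ with $K'$ independent of $n$. Inserting $z=q^n$ in (3), we obtain
$$(1-K\|c^n\|)\,e_n\le2\alpha_n\langle c^n,x^n\rangle^++\alpha_n(M-\lambda)+K'\|c^n\|+\varepsilon_n .$$
So $\limsup e_n\le2\gamma/r$, and (5) follows by letting $\lambda\downarrow\beta(b)$. The final equivalence follows from (5) and the fact that $(KT)$ sequences have $\gamma=0$. ∎

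REMARK 1. Every $(\widetilde{KT})$ sequence has $\gamma=0$, so Theorem 3 contains Theorem 1 and extends it to all Banach spaces. We also have $\gamma=0$ whenever $\|x^n\|\,\|y^n-b\|$ is bounded.

## 4 Sharpness of the Results

We first show that "meagre" cannot be replaced in Theorem 2 by any stronger notion of smallness.

THEOREM 4. Let $Y$ be separable, and suppose that some $e^*\in Y^*$ satisfies $\langle e^*,s\rangle\ge\|s\|$ for all $s\in Y_+$. Let $E_0\subset Y$ be a countable union of closed nowhere dense sets. Put $X=\mathbb R\times\mathbb R\times Y$ and $G(u,w,t)=t$. Then there is a continuous convex function $f:X\to[0,+\infty)$ such that

1. $\Omega=Y$, and for every $b\in Y$ the value $v(b)=0$ is attained and $f\in\mathcal F_{S(b)}$;
2. a nonminimizing $(AKT)$ sequence exists at $b$ if and only if $b\in E_0$. In other words, $E=E_0$.

The hypothesis on the cone holds for $Y_+=\{0\}$ and for every pointed closed convex cone in finite dimension. Taking $Y_+=\mathbb R_+\subset\mathbb R$, we see that $E$ can have full Lebesgue measure with three variables and one linear inequality.

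PROOF. Give $X$ the sum norm. If $E_0=\emptyset$, take $f=0$. Otherwise write $E_0=\bigcup_{k\ge1}E_k$ with each $E_k$ nonempty, closed and nowhere dense.

*Step 1: a family of balls.* For each $k$, choose a sequence $(z_{k,i})_{i\ge1}$ in $E_k$ that has every point of $E_k$ as a cluster point. Choose $y_{k,i}\notin E_k$ with $\|y_{k,i}-z_{k,i}\|<1/i$. Enumerate the pairs $(k,i)$ by the integers $j\ge2$, and put
$$y_j=y_{k,i},\qquad\tau_j=1/k,\qquad\delta_j=d(y_j,E_k)\in(0,1/i),\qquad m_j=j\tau_j/\delta_j .$$
Let $B_j$ be the open ball with center $y_j$ and radius $\delta_j$. It misses $E_k$ and lies within distance $2/i$ of $E_k$. So, for fixed $k$, a point of $E_k$ belongs to none of these balls, and a point outside $E_k$ has a neighborhood meeting only finitely many of them.

Given $\lambda>0$, only finitely many $k$ satisfy $2/k>\lambda$. Therefore
$$N_\lambda(y)=\max\big(\{1\}\cup\{j:\ 2\tau_j>\lambda,\ y\in B_j\}\big)$$
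is finite for every $y\in Y$, and is bounded near every point outside $E_0$.

*Step 2: the function.* For constants $H_j\in\mathbb R$ and $w_j\ge1$, define
$$\ell_j(u,w,t)=u-\frac w{w_j}-H_j-2m_j\langle e^*,t\rangle,\qquad g_j(u,w,t)=\ell_j(u,w,t)+m_j(\|t-y_j\|-\delta_j).$$
Let $x^j=(u_j,w_j,y_j)$, where $u_j=1+H_j+2m_j\langle e^*,y_j\rangle+j\tau_j$. Then $\ell_j(x^j)=j\tau_j$ and $g_j(x^j)=0$.

We fix the constants by induction on $j$. First take $H_j$ so large that, whatever $w_j\ge1$ is, $\ell_j$ and $g_j$ are nonpositive on the ball $B(0,j)$ and at the points $x^{j'}$ with $j'<j$. This determines $u_j$. Then take $w_j$ so large that $\ell_{j'}(x^j)\le0$ and $g_{j'}(x^j)\le0$ for all $j'<j$. Set
$$f=\sup_{j\ge2}\ \max\{0,\ g_j,\ \ell_j/j\}.$$
On each bounded set this is a finite maximum, so $f$ is convex and continuous, and $\Omega=Y$. For fixed $(w,t)$, all but finitely many of the $g_j$ and $\ell_j$ are nonpositive at $(0,w,t)$, and each has slope $1$ in $u$. Hence $f(u,w,t)=0$ when $u$ is sufficiently negative. So $v(b)=0$ is attained for every $b$.

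*Step 3: points of $E_0$.* By construction, $f(x^j)=\ell_j(x^j)/j=\tau_j$. The linear part of $\ell_j/j$ is thus a subgradient of $f$ at $x^j$. With $\mu^j=2m_je^*/j\in Y_+^*$, we get
$$\Big(\frac1j,\,-\frac1{jw_j},\,0\Big)\in\partial\mathcal L(x^j,\mu^j).$$
If $b\in E_k$, there is a sequence of indices $j\to\infty$ with $\tau_j=1/k$ and $G(x^j)=y_j\to b$. The corresponding points $x^j$ form an $(AKT)$ sequence at $b$, with zero slack, on which $f=1/k>v(b)$.

*Step 4: an error bound.* Let $\lambda>0$, $y\in Y$ and $N=N_\lambda(y)$. Let $x=(u,w,t)\in S(y)$ with $\rho=f(x)>\lambda$. Put
$$s=\frac{y-t}{\max\{1,\|y-t\|\}}\in Y_+,\qquad z=(u-N(\rho-\lambda),\,w,\,t+s)\in S(y).$$
We claim that $f(z)\le\lambda$. Since $\langle e^*,s\rangle\ge\|s\|$ and $N\ge1$, we have for all $j$
$$g_j(z)\le\lambda-m_j\|s\|,\qquad \ell_j(z)\le j\rho-N(\rho-\lambda).$$
The second inequality gives $\ell_j(z)/j\le\lambda$ for $j\le N$. For $j>N$, rewrite the first as
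$$\ell_j(z)\le\lambda+m_j\big(\delta_j-\|s\|-\|t+s-y_j\|\big).$$
If $\|s\|=1$, the right side is at most $\lambda$ because $\delta_j<1$. If $\|s\|<1$, then $t+s=y$, and the right side is again at most $\lambda$ unless $y\in B_j$. In that remaining case, $j>N$ forces $2\tau_j\le\lambda$, so $\ell_j(z)/j\le\lambda/j+\tau_j\le\lambda$. The claim is proved.

Hence $d(x,S_\lambda(y))\le1+N(\rho-\lambda)$, and (2) gives
$$\kappa_{2\lambda}(y)\le\frac1\lambda+N_\lambda(y).$$
By Step 1 and Proposition 1, $\beta(b)=0$ for all $b\in Y$ and $\hat\beta(b)=0$ for all $b\notin E_0$. Together with Step 3, this proves the theorem. ∎

The factor $2$ in (5) cannot be lowered.

EXAMPLE 2. Let $1<p<2$, $X=\mathbb R^3$, $Y=\mathbb R$, $Y_+=\{0\}$, $G(u,w,t)=t$ and $b=0$. Put
$$f(u,w,t)=\big((u-\sqrt{w(1-t)})^+\big)^p\,w^{1-p}$$
on the closed convex set $\{w\ge1,\ |t|\le1,\ u\le\sqrt{w(1+t)}\}$, and $f=+\infty$ elsewhere. The formula is convex on $\{w>0,\ t\le1\}$, because $(a,w)\mapsto(a^+)^pw^{1-p}$ is convex and nondecreasing in $a$. As $f_0$ vanishes on its domain, $\beta(0)=v(0)=0$. The points $(0,1,y)$ show that (1) holds with $r=1$.

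Let $t\downarrow0$ along a sequence. Put $\zeta=\sqrt{1+t}-\sqrt{1-t}$, define $w$ by $w^{1/p-1/2}=1/\zeta$, and let $x=(\sqrt{w(1+t)},w,t)$. Then $w\to\infty$, $\zeta\sqrt w=w^{1-1/p}\to\infty$ and $f(x)=1$. The gradient of the formula at $x$ is a subgradient of $f$. Cancelling its last component with a multiplier $\mu\in\mathbb R$ leaves
$$c=\Big(\frac p{\zeta\sqrt w},\ -\frac{p\sqrt{1-t}}{2\zeta w}+\frac{1-p}w,\ 0\Big)\to0 .$$
We obtain an $(AKT)$ sequence with $y=t$. Since $t/\zeta\to1$,
$$t\langle c,x\rangle=\frac{pt}\zeta\Big(\sqrt{1+t}-\frac{\sqrt{1-t}}2\Big)+t(1-p)\to\frac p2 .$$
The limiting gap is $1$, while $2\gamma/r=p$ is as close to $1$ as we wish.

The use of slacks in Definition 2 also matters. At infeasible points, the condition $\langle\mu^n,G(x^n)-b\rangle\to0$ allows cancellation between constraints, and Theorem 2 would be false with it.

EXAMPLE 3. On $\{(u,w,t):w\ge1\}$ let $f=-t$ and $G=(u^2/w,\,t^2)$, with $Y_+=\mathbb R^2_+$. For every $b\in\Omega=(0,+\infty)^2$ and $\lambda>v(b)=-\sqrt{b_2}$, we have $\kappa_\lambda(b)\le1$, so $f\in\mathcal F_{S(b)}$. Take
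$$x^n=\Big(n^2\sqrt{b_1+1/n},\ n^4,\ \tfrac12\sqrt{b_2}\Big),\qquad\mu^n=\Big(\tfrac34n\sqrt{b_2},\ 1/\sqrt{b_2}\Big).$$
Then $\nabla_x\mathcal L(x^n,\mu^n)\to0$, $\langle\mu^n,G(x^n)-b\rangle=0$ and $d(G(x^n)-b,-Y_+)\to0$. Yet $f(x^n)=-\frac12\sqrt{b_2}>v(b)$.

## 5 Shifted Barrier and Exterior Penalty Methods

Fix $b\in\Omega$. We measure infeasibility by the convex function
$$\pi(x)=d(G(x)-b,-Y_+)=\inf\{\|y-b\|:y\ge G(x)\},$$
with $\pi=+\infty$ outside $\operatorname{dom}G$. Let $\theta_n:[0,+\infty]\to[0,+\infty]$ be convex, nondecreasing and continuous in the extended sense. Assume that $\theta_n(0)=0$, $\theta_n(+\infty)=+\infty$, and $\theta_n(t)\to+\infty$ for each $t>0$. Put
$$h_n=f+\theta_n\circ\pi .$$
We call $(x^n)$ a *penalty sequence* if $\pi(x^n)\to0$ and there are $c^n\in\partial h_n(x^n)$ with $\|c^n\|\to0$.

This covers the exterior penalties $\theta_n(t)=\rho_nt^p$ with $p\ge1$ and $0<\rho_n\to+\infty$. It also covers the shifted logarithmic barrier, in the spirit of [16],
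$$\theta_n(t)=-\sigma_n\ln(1-t/\eta_n)\ \text{ for } t<\eta_n,\qquad\theta_n(t)=+\infty\ \text{ for } t\ge\eta_n,$$
where $\sigma_n>0$ and $\eta_n\downarrow0$. For the barrier, the condition $\pi(x^n)\to0$ is automatic. Unlike the barrier of [10, Section 4], it requires no interior point of $Y_+$.

THEOREM 5. Let $b\in\Omega$.

1. Suppose that $f\in\mathcal F_{S(b)}$. A penalty sequence satisfies $f(x^n)\to v(b)$ provided that $b\notin E$ or $\pi(x^n)\langle c^n,x^n\rangle^+\to0$.
2. Suppose that $\pi$ is l.s.c., as it is when $G:X\to Y$ is continuous. If every penalty sequence satisfies $f(x^n)\to v(b)$, then $f\in\mathcal F_{S(b)}$.

PROOF. 1. The value $\theta_n(\pi(x^n))$ is finite. By continuity of $\theta_n$, we can choose $y^n\ge G(x^n)$ such that
$$\|y^n-b\|\le\pi(x^n)+\frac1{n(1+|\langle c^n,x^n\rangle|)},\qquad\theta_n(\|y^n-b\|)\le\theta_n(\pi(x^n))+\frac1n .$$
For $z\in S(y^n)$ we have $\pi(z)\le\|y^n-b\|$, and so
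$$f(z)+\theta_n(\pi(x^n))+\frac1n\ge h_n(z)\ge f(x^n)+\theta_n(\pi(x^n))+\langle c^n,z-x^n\rangle .$$
Thus (3) holds with $\varepsilon_n=1/n$. If $b\notin E$, then $\hat\beta(b)=v(b)$, and we conclude by (4) and Proposition 1. Under the other hypothesis $\gamma=0$, and Theorem 3 applies.

2. Suppose that $f\notin\mathcal F_{S(b)}$. By Proposition 1, $\kappa_\lambda(b)=+\infty$ for some $\lambda>v(b)$. Fix $k\ge1$, and choose $x\in\operatorname{dom}f_b$ and $\delta$ with
$$d(x,S_\lambda(b))>\delta>k\,(f(x)-\lambda)>0 .$$
By Lemma 3, there is $\eta\in(0,1/k)$ such that $d(x,S_\lambda(y))>\delta$ for all $y\in A$ with $\|y-b\|<\eta$. Consequently, $f(z)>\lambda$ whenever $z\in B(x,\delta)$ and $\pi(z)<\eta$.

The function $f$ is bounded below on this ball, and $\theta_n(\eta)\to+\infty$. So there is $n_k$ such that $h_n(z)>f(x)$ whenever $n\ge n_k$, $z\in B(x,\delta)$ and $\pi(z)\ge\eta$. For such $n$ we have $h_n>\lambda$ on the whole ball, and $h_n(x)=f(x)$. Since $h_n\in\Gamma_0(X)$, Lemma 2 gives $z^{k,n}\in B(x,\delta)$ with
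$$h_n(z^{k,n})\le f(x),\qquad d(0,\partial h_n(z^{k,n}))\le1/k .$$
The first inequality forces $\pi(z^{k,n})<\eta<1/k$, and hence $f(z^{k,n})>\lambda$.

We may take $(n_k)$ strictly increasing. Setting $x^n=z^{k,n}$ for $n_k\le n<n_{k+1}$ produces a penalty sequence with $f(x^n)>\lambda>v(b)$. ∎

REMARK 2. When $b\in\Omega\setminus E$ and $\pi$ is l.s.c., good asymptotic behavior on $S(b)$ is therefore necessary and sufficient for all penalty sequences to be minimizing. The meagre set $E$ does not depend on the method. The proviso in the first part of Theorem 5 cannot be omitted. In Example 1, take the shifted barrier with $\sigma_n=1/n$ and $\eta_n=4/n$. Then $\theta_n'(\pi(x^n))\le1$ and $\nabla G(x^n)\to0$, so $(x^n)$ is a penalty sequence that is not minimizing.
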